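# LEAST SQUARES WITH CAUCHY-LIKE MATRICES: A SHARP FARFIELD RANK BOUND FOR ARBITRARY POINTS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rank structure of least squares problems for a Cauchy-like matrix $A$ of displacement rank $p$ whose points lie anywhere in the complex plane. The orthogonal projector $P$ onto the range of $A$ need not have low displacement rank. We prove that its block between any two disjoint sets $E,F$ nevertheless satisfies
$$\sigma_{2pk}(P|_{E\times F})\le \sqrt{Z_k(E,F)},$$
where $Z_k$ is the Zolotarev number. The matrix size, the spacing of the points, the weights and the condition number do not enter. For a disk and the exterior of a concentric disk, the bound is attained for all $p$ and $k$ within a factor that is less than 6 and tends to 1 as the separation grows. The bound also holds for Krylov subspaces of normal matrices and for the Christoffel–Darboux kernel of every planar measure with finite moments. It follows that, on a quadtree with $L$ levels, the projector, the pseudoinverse of $A$ and all Schur complements of $A^*A$ admit $\mathcal H^2$ approximations of rank $O(p\log(L/\epsilon))$ and relative error $\epsilon$. When the leaves hold $O(p)$ points and the nonzero singular values lie in a known interval with endpoint ratio $\kappa$, we construct $\mathcal H$ approximations of the pseudoinverse and the polar factor from the generators of $A$. In exact arithmetic, the cost is linear in the number of points and polynomial in $p$, $L$ and $\log(\kappa/\epsilon)$.

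**1. Introduction.** Hierarchical matrices compress the interaction between well-separated sets of points. For a kernel matrix, an expansion of the kernel justifies this compression. A direct solver needs more, since inverses, projectors and Schur complements must be compressible too, and this does not follow from the structure of the matrix. For example, the difference operator along the rows of a $q\times q$ grid couples only adjacent points. Its inverse has norm at most $q$ and has farfield blocks with $q/4$ singular values equal to $q/4$.

A basic test case is the class of Cauchy-like matrices,

$$(1.1)\qquad a_{ij}=\frac{1}{x_i-y_j}\sum_{l=1}^p w_{il}v_{jl},\qquad i=1:m,\quad j=1:n,$$

which arise in rational approximation and as transforms of Toeplitz and Vandermonde matrices. The SMASH algorithm of Cai, Chow, Saad and Xi [8] builds $\mathcal H^2$ approximations for the Cauchy kernel on planar point sets. The systems (1.1) solved in [8] have their points on curves, where the more restrictive HSS format applies, and approximate inverses for $\mathcal H^2$ matrices are proposed as future work. We ask whether the solution operators of (1.1) have hierarchical structure for every shape of the matrix and every distribution of the points.

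The known approaches are of three kinds. The first relies on an underlying elliptic equation. It covers inverses of finite element, boundary element and certain radial basis function matrices [1, 3, 10], with constants that depend on that equation. The second uses the algebraic closure properties of the HSS format. It yields superfast linear and least squares solvers when the points are tied to a circle or a similar curve [4, 8, 17, 19, 20], but HSS ranks can be large when both point sets fill a region.

The third approach uses displacement structure, which is also the basis of fast exact solvers [15]. Beckermann and Townsend [5] bounded the singular values of matrices with low displacement rank by Zolotarev numbers. This settles the question for a square nonsingular $A$, whose inverse is again Cauchy-like. A least squares problem, however, involves both $A$ and $A^*$. Its solution operators inherit displacement structure when the points lie on a line or a circle (cf. [13]), and they lose it in general (Remark 6.3). For arbitrary points, the best dimension-independent estimate for the projector that we know in the literature comes from the trace argument behind the Berger–Shaw inequality [6]. It bounds the Frobenius norm of a commutator and gives farfield rank $O(p/\epsilon^2)$ at accuracy $\epsilon$.

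**1.1. Contributions.** We show that the worst-case rank is proportional to $p\log(1/\epsilon)$, and we find the constant for circular separation.

*1. A universal bound.* Theorem 3.4 states that $\sigma_{2pk}(P|_{E\times F})\le Z_k(E,F)^{1/2}$ whenever the range of the orthogonal projector $P$ is invariant, up to $p$ dimensions, under multiplication by the points. This includes weighted polynomial and rational least squares on any finite planar set. Corollary 3.5 extends the polynomial case to measures with finite moments.

*2. Sharpness.* Let $E$ and $F$ be the two sides of an annulus whose radii have ratio $\tau$. Theorem 6.1 shows that neither the square root nor the constant 1 can be improved. For fixed $\tau$, the largest possible number of singular values above $\epsilon$ is
$$4p\,\frac{\log(1/\epsilon)}{\log(1/\tau)}+O(p).$$

*3. Nested bases independent of conditioning.* The projector, the pseudoinverse and the Schur complements of the normal equations have $\mathcal H^2$ approximations of rank $O(p\log(L/\epsilon))$, where $L$ is the number of levels (Corollary 4.3). Each error is measured relative to the spectral norm of the matrix being approximated. The matrix $A$ may be rank deficient.

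*4. A deterministic construction.* Because the bound is uniform in the weights, it controls the ranks along an entire regularization path. Section 5 uses this to compute explicit $\mathcal H$ approximations of the pseudoinverse and the polar factor. Unlike the rank bounds, the cost depends on the logarithm of the condition number. Rounding errors are not analyzed.

The proof conjugates $P$ by an exponential weight, as in the Combes–Thomas method [9]. The conjugated projector can have a large norm, so we estimate the product of its singular values, in the spirit of Parfenov's bounds for embedding operators [18]. The main step compares a real weight with multiplication by a rational function. It uses the covariance formula for determinantal measures [16] and a dimension count reminiscent of the flux insertion argument in [2].

**1.2. Outline and Notation.** Section 2 collects definitions. Section 3 proves the singular value bounds, and Section 4 turns them into error estimates for nested bases. The construction and its complexity are treated in Section 5. Section 6 gives the extremal example, and Section 7 concludes.

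We use the following conventions:

- $\|\cdot\|$ is the spectral norm and $A^+$ is the Moore–Penrose pseudoinverse;
- $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values of $M$, continued by zeros;
- $D_z=\operatorname{diag}(z_1,\dots,z_N)$, where the points $z_i\in\mathbb C$ need not be distinct;
- if the rows and columns of $M$ are attached to points, then $M|_{E\times F}$ consists of the rows with points in $E$ and the columns with points in $F$;
- $\operatorname{lv}(i)$ is the level of node $i$ of a tree, and the root has level 1.

**2. Displacement structure and farfield blocks.** This section introduces the only property of (1.1) that the rank bounds require.

**2.1. Almost invariant subspaces.** An $m\times n$ matrix $A$ is *Cauchy-like with displacement rank at most $p$*, where $p\ge1$, if

$$(2.1)\qquad \operatorname{rank}(D_xA-AD_y)\le p.$$

Its rows are attached to the points $x_i$ and its columns to the points $y_j$. This class contains (1.1) and is closed under row and column scaling, so weighted problems need no separate treatment.

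DEFINITION 2.1. *The defect of a subspace $\mathcal R\subset\mathbb C^N$ under a matrix $D$ is $\dim(\mathcal R+D\mathcal R)-\dim\mathcal R$.*

By (2.1), the range of $A$ has defect at most $p$ under $D_x$. The vectors $[w_iq(z_i)]_{i=1:N}$, with fixed weights $w_i$ and polynomials $q$ of degree less than $n$, form a subspace of defect at most 1 under $D_z$. More generally, a block Krylov subspace with $p$ starting vectors has defect at most $p$. If it is generated by a normal matrix, a unitary change of basis reduces that matrix to $D_z$.

LEMMA 2.2. *Let $\mathcal R$ have defect at most $p$ under $D_z$. Let $f=q_1/q_2$, where $q_1,q_2$ are polynomials of degree at most $k$ and $q_2(D_z)$ is invertible. Then $\mathcal R$ has defect at most $pk$ under $f(D_z)$.*

*Proof.* Write $\mathcal R+D_z\mathcal R=\mathcal R+\mathcal S$ with $\dim\mathcal S\le p$. By induction,
$$q_1(D_z)\mathcal R+q_2(D_z)\mathcal R\subset \mathcal R+\mathcal S+D_z\mathcal S+\dots+D_z^{k-1}\mathcal S.$$
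The right-hand side has dimension at most $\dim\mathcal R+pk$. Now multiply by $q_2(D_z)^{-1}$. □

**2.2. Zolotarev numbers.** For disjoint nonempty sets $E,F\subset\mathbb C$, define

$$(2.2)\qquad Z_k(E,F)=\inf_f\frac{\sup_{z\in E}|f(z)|}{\inf_{z\in F}|f(z)|},$$

where $f$ ranges over nonzero rational functions whose numerator and denominator have degree at most $k$. We have $Z_k(E,F)=Z_k(F,E)\le1$. The choice $f(z)=(z-c)^k$ gives

$$(2.3)\qquad Z_k(E,F)\le\tau^k\quad\text{if}\quad E\subset\{|z-c|\le\tau\rho\},\quad F\subset\{|z-c|\ge\rho\}.$$

For comparison with our results, [5, Theorem 2.1] shows that (2.1) implies $\sigma_{pk+1}(A|_{E\times F})\le Z_k(E,F)\|A\|$.

**2.3. Review of $\mathcal H$ and $\mathcal H^2$ matrices.** Place all row and column points in a half-open square $\Omega$. Subdivide it repeatedly into four half-open squares, down to level $L$, and discard the empty boxes. This gives a tree whose node $i$ has a box $\Omega_i$. Two boxes of the same level are *neighbors* if their closures intersect.

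The set $\mathcal L$ of *admissible leaves* consists of the pairs $(i,j)$ of the same level that are not neighbors but whose parents are. The corresponding farfield blocks, together with the nearfield blocks between neighbors at level $L$, partition the matrix.

An *$\mathcal H$ matrix of rank $r$* has farfield blocks of rank at most $r$, stored in factored form. It is an *$\mathcal H^2$ matrix of rank $r$* if these blocks equal $U_iB_{i,j}V_j^*$, where the bases have at most $r$ columns and are nested:

$$(2.4)\qquad U_i=\begin{bmatrix}U_{c_1}R_{c_1}\\ \vdots\\ U_{c_s}R_{c_s}\end{bmatrix},\qquad V_i=\begin{bmatrix}V_{c_1}W_{c_1}\\ \vdots\\ V_{c_s}W_{c_s}\end{bmatrix}.$$

Here $c_1,\dots,c_s$ are the children of $i$; see [7, 8].

Every box has at most 27 partners in $\mathcal L$. Hence, if $M$ has zero nearfield blocks, the Schur test applied at each level gives

$$(2.5)\qquad \|M\|\le 27L\max_{(i,j)\in\mathcal L}\|M|_{\Omega_i\times\Omega_j}\|.$$

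Let $F_i$ be the union of the boxes at level $\operatorname{lv}(i)$ that are not neighbors of $\Omega_i$. Let $i(t)$ be the ancestor $t$ levels above $i$, with $i(0)=i$. If $\Omega_i$ has side $d$, then it lies within distance $d/\sqrt2$ of its center, while $F_{i(t)}$ lies at distance at least $(2^t+\frac12)d$ from that center. Thus (2.3) applies to

$$(2.6)\qquad E=\Omega_i,\qquad F=\bigcup_{t'\ge t}F_{i(t')},\qquad \tau=2^{-\max\{t,1\}}.$$

**3. Singular values of farfield blocks.** We first study how the volume of a subspace responds to diagonal weights. The bounds for projectors and pseudoinverses then follow.

**3.1. Weighted volumes.** Let $\mathcal R\subset\mathbb C^N$ have dimension $n\ge1$, let the columns of $U$ be an orthonormal basis of $\mathcal R$, and let $P=UU^*$. For a real diagonal matrix $\varphi$, let $P(\varphi)$ be the orthogonal projector onto $e^\varphi\mathcal R$ and put

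$$(3.1)\qquad \Phi(\varphi)=\tfrac12\log\det(U^*e^{2\varphi}U).$$

In particular, $\Phi(0)=0$.

LEMMA 3.1. *For real diagonal matrices $\varphi$, $a=\operatorname{diag}(a_i)$ and $b=\operatorname{diag}(b_i)$,*

$$(3.2)\qquad \frac{d}{dt}\Phi(\varphi+ta)\Big|_{t=0}=\operatorname{tr}(aP(\varphi)),$$

$$(3.3)\qquad \frac{d}{dt}\operatorname{tr}(aP(\varphi+tb))\Big|_{t=0}=\sum_{i,j}|P(\varphi)_{ij}|^2(a_i-a_j)(b_i-b_j).$$

*Proof.* Put $V=e^\varphi U$ and $Q=P(\varphi)=V(V^*V)^{-1}V^*$. The derivative in (3.2) equals $\operatorname{tr}((V^*V)^{-1}V^*aV)=\operatorname{tr}(aQ)$.

The derivative of $Q$ in the direction $b$ is $bQ+Qb-2QbQ$. The left-hand side of (3.3) is therefore
$$2\sum_i a_ib_iQ_{ii}-2\sum_{i,j}a_ib_j|Q_{ij}|^2.$$
Substitute $Q_{ii}=\sum_j|Q_{ij}|^2$ and symmetrize in $i$ and $j$. □

The next lemma is the main step. A weight obtained by taking the modulus of $D$ and cutting it off need not preserve $\mathcal R$, even approximately. The sign in (3.3) still allows a comparison with $D$.

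LEMMA 3.2. *Let $D=\operatorname{diag}(d_i)$ be invertible, and let $\mathcal R$ have defect at most $\nu$ under $D$. Given $c>0$, define real diagonal matrices $h$ and $\psi$ by*
$$h_i=\log|d_i|,\qquad \psi_i=\min\{\max\{h_i,0\},c\}.$$
*Then*

$$(3.4)\qquad \Phi(\psi)+\Phi(-\psi)\le \nu c.$$

*Proof.* Fix a real diagonal matrix $\varphi$. Both $\psi_i$ and $h_i-\psi_i$ are nondecreasing functions of $h_i$. With $a=\psi$ and $b=h-\psi$, every term in (3.3) is therefore nonnegative, at every base point. Integration along the segment from $\varphi+\psi$ to $\varphi+h$ gives

$$(3.5)\qquad \operatorname{tr}(\psi P(\varphi+\psi))\le\operatorname{tr}(\psi P(\varphi+h)).$$

Let $Q$ be the orthogonal projector onto $De^\varphi\mathcal R$. Since $De^{-h}$ is diagonal and unitary, $Q$ and $P(\varphi+h)$ have the same diagonal. The right-hand side of (3.5) thus equals $\operatorname{tr}(\psi Q)$.

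The subspaces $e^\varphi\mathcal R$ and $De^\varphi\mathcal R=e^\varphi D\mathcal R$ both have dimension $n$, and their sum has dimension at most $n+\nu$. Their intersection consequently has dimension at least $n-\nu$. Subtracting the projector onto this intersection from both $Q$ and $P(\varphi)$, we obtain
$$Q-P(\varphi)=Q_1-Q_2,$$
where $Q_1$ and $Q_2$ are orthogonal projectors of rank at most $\nu$. Since $0\le\psi_i\le c$, we have $\operatorname{tr}(\psi Q_1)\le\nu c$ and $\operatorname{tr}(\psi Q_2)\ge0$. Together with (3.5), this yields

$$(3.6)\qquad \operatorname{tr}(\psi P(\varphi+\psi))-\operatorname{tr}(\psi P(\varphi))\le\nu c.$$

Take $\varphi=(s-1)\psi$ and integrate over $0\le s\le1$. By (3.2), the left-hand side integrates to $[\Phi(\psi)-\Phi(0)]-[\Phi(0)-\Phi(-\psi)]$. □

LEMMA 3.3. *Let $\psi$ be real and diagonal, and put $T=e^{-\psi}Pe^\psi$. For every $j\ge1$,*
$$\sigma_1(T)\cdots\sigma_j(T)\le e^{\Phi(\psi)+\Phi(-\psi)}.$$

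*Proof.* The matrix $T=(e^{-\psi}U)(e^\psi U)^*$ has rank $n$. Thin QR factorizations of the two factors show that the product of its $n$ nonzero singular values is
$$\det(U^*e^{-2\psi}U)^{1/2}\det(U^*e^{2\psi}U)^{1/2}=e^{\Phi(-\psi)+\Phi(\psi)}.$$
Moreover, $T$ acts as the identity on the $n$-dimensional space $e^{-\psi}\mathcal R$, so $\sigma_n(T)\ge1$. A product with $j\le n$ factors is thus at most the full product, and one with $j>n$ factors is zero. □

**3.2. Orthogonal projectors.** Lemmas 2.2, 3.2 and 3.3 combine to give the main result.

THEOREM 3.4. *Let $\mathcal R\subset\mathbb C^N$ have defect at most $p$ under $D_z$, and let $P$ be the orthogonal projector onto $\mathcal R$. For all disjoint nonempty sets $E,F\subset\mathbb C$ and all integers $k\ge1$ and $j>pk$,*

$$(3.7)\qquad \prod_{s=1}^{j}\sigma_s(P|_{E\times F})\le Z_k(E,F)^{\,j-pk}.$$

*In particular,*

$$(3.8)\qquad \sigma_{2pk}(P|_{E\times F})\le Z_k(E,F)^{1/2}.$$

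*Proof.* We may assume that $\mathcal R\ne\{0\}$ and that each of $E,F$ contains some $z_i$. Since $\|P\|=1$, we may also assume $Z_k(E,F)<1$.

Fix $\zeta$ with $Z_k(E,F)<\zeta<1$. By (2.2), there is a rational function $f$, with both degrees at most $k$, such that
$$\max_{z_i\in E}|f(z_i)|<\zeta\min_{z_i\in F}|f(z_i)|.$$
This strict inequality involves finitely many points, so it survives a small perturbation of the zeros and poles of $f$. We may thus assume that no $z_i$ is a zero or a pole. Scale $f$ so that the maximum on the left equals 1.

By Lemma 2.2, we can apply Lemma 3.2 with $D=f(D_z)$, $\nu=pk$ and $c=\log(1/\zeta)$. The resulting weight satisfies $\psi_i=0$ for $z_i\in E$ and $\psi_i=c$ for $z_i\in F$. For $T=e^{-\psi}Pe^\psi$, this means that
$$P|_{E\times F}=\zeta\,T|_{E\times F}.$$
Passing to a submatrix does not increase any singular value. Lemma 3.3 and (3.4) now give
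$$\prod_{s=1}^j\sigma_s(P|_{E\times F})\le\zeta^je^{pkc}=\zeta^{\,j-pk}.$$
Let $\zeta$ decrease to $Z_k(E,F)$ to obtain (3.7). For (3.8), take $j=2pk$ and bound the smallest factor by the geometric mean. □

Since the number of points and the weights are absent from (3.8), the estimate passes to measures. For finite $n$, the kernel of the operator $P_n$ below is the Christoffel–Darboux kernel.

COROLLARY 3.5. *Let $\mu$ be a positive Borel measure on $\mathbb C$ such that all polynomials belong to $L^2(\mu)$. Let $P_n$ be the orthogonal projector onto the polynomials of degree less than $n$, and let $P_\infty$ be the orthogonal projector onto the closure of all polynomials. For disjoint nonempty Borel sets $E,F$,*
$$\sigma_{2k}(1_EP_n1_F)\le Z_k(E,F)^{1/2},\qquad k\ge1,\quad 1\le n\le\infty.$$

*Proof.* For finitely supported $\mu$, this is Theorem 3.4 with $p=1$.

Suppose that the support is infinite and $n<\infty$. Let $\Gamma_E$, $\Gamma_F$ and $\Gamma_0$ be the Gram matrices of $1,z,\dots,z^{n-1}$ over $E$, $F$ and the remainder of the plane. Their sum $\Gamma$ is positive definite, and the nonzero singular values in question are those of $\Gamma_E^{1/2}\Gamma^{-1}\Gamma_F^{1/2}$. Each of the three Gram matrices is a limit of Gram matrices of finitely supported positive measures on the same set. The bound follows by continuity.

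Finally, $P_n\to P_\infty$ strongly, and
$$\sigma_j(T)=\sup_{\dim\mathcal S=j}\ \min_{u\in\mathcal S,\ \|u\|=1}\|Tu\|$$
is lower semicontinuous under strong convergence. □

**3.3. Pseudoinverses and Schur complements.** Let $A$ satisfy (2.1). For $\lambda>0$, put $A_\lambda^+=(A^*A+\lambda^2I)^{-1}A^*$. The identity

$$(3.9)\qquad \begin{bmatrix}D_x&\\&D_y\end{bmatrix}\begin{bmatrix}A\\ \lambda I\end{bmatrix}-\begin{bmatrix}A\\ \lambda I\end{bmatrix}D_y=\begin{bmatrix}D_xA-AD_y\\0\end{bmatrix}$$

shows that the range of the stacked matrix has defect at most $p$ for the combined points $z=(x,y)$. Theorem 3.4 therefore applies to its orthogonal projector

$$(3.10)\qquad P^{(\lambda)}=\begin{bmatrix}AA_\lambda^+&\lambda(A_\lambda^+)^*\\ \lambda A_\lambda^+&\lambda^2(A^*A+\lambda^2I)^{-1}\end{bmatrix}.$$

Given any partition $A=[A_1,A_2]$ of the columns, in any order, we also consider the Schur complement of $A^*A$,

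$$(3.11)\qquad S=A_2^*(I-A_1A_1^+)A_2.$$

Its rows and columns are attached to the column points of $A_2$. An empty $A_1$ gives $S=A^*A$.

THEOREM 3.6. *Let $A$ satisfy (2.1), let $E,F$ be disjoint and nonempty, and put $\zeta=Z_k(E,F)$ with $k\ge1$. Write $s(M)=\sigma_{2pk}(M|_{E\times F})$. Then*

$$(3.12)\qquad s(AA^+)\le\zeta^{1/2},\qquad s(A^+A)\le\zeta^{1/2},\qquad s(A_\lambda^+)\le\zeta^{1/2}/\lambda,$$

$$(3.13)\qquad s(A^+)\le2\zeta^{1/3}\|A^+\|,\qquad s(S)\le2\zeta^{1/4}\|S\|.$$

*Proof.* Each of the four blocks $M$ in (3.10) satisfies $s(M)\le\zeta^{1/2}$. As $\lambda\to0$, the diagonal blocks tend to $AA^+$ and $I-A^+A$. Since $I|_{E\times F}=0$, this proves (3.12).

For (3.13), we may assume that the matrix concerned is nonzero. The SVD of $A$ gives

$$(3.14)\qquad \|A^+-A_\lambda^+\|\le\lambda^2\|A^+\|^3.$$

Hence $s(A^+)\le\zeta^{1/2}/\lambda+\lambda^2\|A^+\|^3$. Take $\lambda=\zeta^{1/6}/\|A^+\|$, or let $\lambda\to0$ if $\zeta=0$.

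As in (3.9), the range of $\begin{bmatrix}A_1&A_2\\0&\lambda I\end{bmatrix}$ has defect at most $p$. It is the orthogonal sum of the ranges of
$$\begin{bmatrix}A_1\\0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}(I-A_1A_1^+)A_2\\ \lambda I\end{bmatrix},$$
so the trailing block of its projector is $\lambda^2(S+\lambda^2I)^{-1}$. From
$$S=\lambda^2I-\lambda^4(S+\lambda^2I)^{-1}+S^2(S+\lambda^2I)^{-1}$$
we obtain $s(S)\le\lambda^2\zeta^{1/2}+\|S\|^2/\lambda^2$. The infimum over $\lambda$ is $2\zeta^{1/4}\|S\|$. □

**4. Error analysis for nested bases.** Every matrix $M$ in Theorems 3.4 and 3.6 satisfies, for a suitable $\theta$,

$$(4.1)\qquad \sigma_{2pk}(M|_{E\times F})\le\theta\,Z_k(E,F)^{1/4}\quad\text{for all disjoint nonempty }E,F\text{ and all }k\ge1.$$

With nested bases, the error for a large box accumulates over all its descendants. A uniform tolerance would thus put the number of boxes into the estimate. We use weighted block rows instead, following the error control technique in [7]. The dependence of (4.1) on the separation makes the weights inexpensive.

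For a node $i$, define

$$(4.2)\qquad M_i=\big[\,2^tM|_{\Omega_i\times F_{i(t)}}\,\big]_{t=0:\operatorname{lv}(i)-1},$$

with the blocks placed side by side.

LEMMA 4.1. *Assume (4.1). Let $0<\delta<1$ and $r=\lceil2p(9+9\log_2L+8\log_2(1/\delta))\rceil$. Then $\sigma_{r+1}(M_i)\le\sqrt L\,\delta\theta$ for every node $i$.*

*Proof.* Group the values of $t$ into $T_0=\{0,1\}$ and $T_s=\{2^s,\dots,2^{s+1}-1\}$ for $1\le s\le\lfloor\log_2L\rfloor$. By (2.6), the union of the sets $F_{i(t)}$ with $t\in T_s$ is separated from $\Omega_i$ with ratio at most $2^{-2^s}$. Put
$$k_s=8+\lceil4\cdot2^{-s}\log_2(1/\delta)\rceil.$$
By (4.1) and (2.3), projection onto a subspace of dimension at most $2pk_s$ approximates the block between $\Omega_i$ and this union with error at most
$$\theta\,2^{-2^sk_s/4}\le\theta\delta\,2^{-2^{s+1}}\le\theta\delta\,2^{-t},\qquad t\in T_s.$$
The sum of these subspaces has dimension at most $2p\sum_sk_s\le r$. Projection onto the sum leaves an error of at most $\theta\delta$ in each block of (4.2), and there are at most $L$ blocks. □

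THEOREM 4.2. *Assume (4.1) and let $0<\epsilon\le1/2$. There is an $\mathcal H^2$ matrix $\hat M$ of rank $O(p\log(L/\epsilon))$ such that $\|M-\hat M\|\le\epsilon\theta$. The implied constant is absolute.*

*Proof.* Take $\delta=\epsilon/(54L^2)$ and let $r$ be as in Lemma 4.1. We define orthogonal projectors $\Pi_i$ from the leaves upward. Put $\Pi_i^-=I$ at a leaf, and $\Pi_i^-=\operatorname{diag}(\Pi_{c_1},\dots,\Pi_{c_s})$ at a node with children $c_1,\dots,c_s$. Let $U_i$ contain the leading $r$ left singular vectors of $\Pi_i^-M_i$, omitting any with singular value zero, and put $\Pi_i=U_iU_i^*$.

The range of $U_i$ lies in the range of $\Pi_i^-$, which is the nesting condition (2.4). Thus $\Pi_i^--\Pi_i$ is an orthogonal projector, and

$$(4.3)\qquad \|(\Pi_i^--\Pi_i)M_i\|=\sigma_{r+1}(\Pi_i^-M_i)\le\sqrt L\,\delta\theta.$$

Fix a node $a$. After padding with zeros, we have the telescoping identity $I-\Pi_a=\sum_i(\Pi_i^--\Pi_i)$, where $i$ runs over $a$ and its descendants. Taking quadratic forms gives
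$$\|(I-\Pi_a)u\|^2=\sum_i\|(\Pi_i^--\Pi_i)u\|^2\quad\text{for all }u.$$
At most $4^t$ descendants lie $t$ levels below $a$. For each of them, $M_i$ contains the block $2^tM|_{\Omega_i\times F_a}$. Hence (4.3) yields

$$(4.4)\qquad \|(I-\Pi_a)M|_{\Omega_a\times F_a}\|^2\le\sum_{t=0}^{L-1}4^t\,4^{-t}L\delta^2\theta^2=L^2\delta^2\theta^2.$$

The matrix $M^*$ also satisfies (4.1), so the same construction gives nested bases $V_j$ for it. Set $B_{i,j}=U_i^*M|_{\Omega_i\times\Omega_j}V_j$ for $(i,j)\in\mathcal L$, and keep the nearfield blocks unchanged. By (4.4) and its counterpart for $M^*$, every farfield block has error at most $2L\delta\theta$. Now (2.5) gives $\|M-\hat M\|\le54L^2\delta\theta=\epsilon\theta$. □

COROLLARY 4.3. *Let $A$ satisfy (2.1) and let $0<\epsilon\le1/2$. Let $M$ be $AA^+$, $A^+A$, $A^+$, or any Schur complement (3.11). Then there is an $\mathcal H^2$ matrix $\hat M$ of rank $O(p\log(L/\epsilon))$ with $\|M-\hat M\|\le\epsilon\|M\|$. The same holds for every projector in Theorem 3.4.*

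*Proof.* In each case, (4.1) holds with $\theta=2\|M\|$. Apply Theorem 4.2 with tolerance $\epsilon/2$. □

For $N$ uniformly distributed points and a perfect tree, as in [8, Section 5], the rank is $r=O(p(\log\log N+\log(1/\epsilon)))$. With about $r$ points per leaf, the approximation takes $O(Nr)$ storage and can be applied in $O(Nr)$ operations.

**5. Construction and complexity analysis.** In this section, $A$ is given by (1.1) with $x_i\ne y_j$ for all $i,j$. The tree is built on the $N=m+n$ points $(x,y)$, and each leaf is assumed to hold $O(p)$ of them. We count operations in exact arithmetic and charge $O(ab\min\{a,b\})$ for the SVD of an $a\times b$ matrix. The logarithmic factors have not been optimized.

**5.1. Truncated arithmetic.** Let $\operatorname{trunc}_r$ replace each farfield block by its best approximation of rank at most $r$. The following facts are standard [11]. We include a proof for the tree used here.

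LEMMA 5.1. *Suppose that each leaf holds at most $r$ points, and put $C=28L$.*

*(a) The product of two $\mathcal H$ matrices of rank $r$ is an $\mathcal H$ matrix of rank $O(Lr)$ and can be formed in $O(NL^2r^2)$ operations.*

*(b) Applying $\operatorname{trunc}_r$ to an $\mathcal H$ matrix $M$ of rank $r'\ge r$ takes $O(NLr'^2)$ operations. If all farfield blocks of a matrix $G$ have $\sigma_{r+1}\le\delta$, then*

$$(5.1)\qquad \|\operatorname{trunc}_r(M)-G\|\le C(\|M-G\|+\delta).$$

*Proof.* (a) Split the factors by level as $M=\sum_lM^{(l)}$ and $Y=\sum_lY^{(l)}$, assigning the nearfield blocks to level $L$. With the evident notation for partial sums,
$$MY=\sum_l\big(M^{(l)}Y^{(\ge l)}+M^{(>l)}Y^{(l)}\big).$$
Each factor in the $l$th term couples boxes of level $l$ that are at most three positions apart in either coordinate. The term itself therefore couples boxes at most six positions apart. Each of its blocks is a sum of $O(1)$ products with one factor of rank at most $r$. Applying the other factor to the $r$ vectors involved costs $O(NLr^2)$ for the whole level.

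Boxes at most six positions apart have neighboring ancestors three levels higher. A farfield block of level $l'$ thus receives contributions only from levels $l\le l'+2$, and from $O(1)$ blocks at each of them. Its rank is $O(Lr)$. Forming the nearfield blocks explicitly costs a further $O(NLr^2)$.

(b) A block with $N'$ rows and columns in total is truncated by two QR factorizations and a small SVD, in $O(N'r'^2)$ operations. Truncation changes it by at most $\|M-G\|+\delta$. Now use (2.5) and the triangle inequality. □

**5.2. Continuation in the regularization parameter.** For $\mu>0$, put
$$K=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad G(\mu)=(I+\mathrm iK/\mu)^{-1}.$$
Since $K$ is Hermitian, $\|G(\mu)\|\le1$. Comparing $G(\mu)=\mu(\mu I-\mathrm iK)(\mu^2I+K^2)^{-1}$ with (3.10) gives

$$(5.2)\qquad G(\mu)=\operatorname{diag}(I_m,0)+\Theta P^{(\mu)}\Theta,\qquad\Theta=\operatorname{diag}(\mathrm iI_m,-I_n).$$

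By Theorem 3.4 and (2.6), every farfield block of $G(\mu)$ has $\sigma_{2pk}\le2^{-k/2}$, whatever the value of $\mu$. We can therefore decrease $\mu$ gradually by truncated iterations. As in [12], only the limit of each iteration needs to be compressible.

THEOREM 5.2. *Under the assumptions of this section, suppose that $\alpha\ge\|A\|$, $0<\lambda\le\alpha$ and $0<\epsilon\le1/2$ are given. Put $\beta=\log(L\alpha/(\lambda\epsilon))$. An $\mathcal H$ matrix $\hat P$ of rank $O(p\beta)$ with $\|\hat P-P^{(\lambda)}\|\le\epsilon$ can be computed deterministically in $O(Np^2L^6\beta^4)$ operations.*

*Proof.* Set
$$\kappa=\frac{2\alpha}{\lambda},\qquad\gamma=\frac1{4C},\qquad\eta=\min\Big\{\epsilon,\frac1{50C^3\kappa}\Big\},\qquad\delta=\frac{\eta}{10C}.$$
Choose $k=O(\beta)$ such that $2^{-k/2}\le\delta$, $27L2^{-k}\alpha\le\delta\lambda$, and $r=2pk$ is at least the leaf size.

For $(i,j)\in\mathcal L$, let $c$ be the center of $\Omega_i$ and use the expansion
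$$\frac1{x-y}=-\sum_{s=0}^{k-1}\frac{(x-c)^s}{(y-c)^{s+1}}+\Big(\frac{x-c}{y-c}\Big)^k\frac1{x-y}.$$
The sum gives an approximation of rank at most $pk$ to $A|_{\Omega_i\times\Omega_j}$. The remainder is a row and column scaling of that block and has norm at most $2^{-k}\alpha$. By (2.5), we obtain an $\mathcal H$ matrix $\hat K$ of rank $r$ with $\|\hat K-K\|\le\delta\lambda$.

Let $J=O(L\beta)$ be the least integer with $\lambda(1-\gamma)^{-J}\ge\alpha/\eta$. Start from $\mu=\lambda(1-\gamma)^{-J}$ and $\hat G=I$, so that $\|\hat G-G(\mu)\|\le\eta$. Repeat the following steps $J$ times:

1. set $\mu'=(1-\gamma)\mu$ and $Y=0$;
2. perform $\lceil\log_2(1/\eta)\rceil$ updates $Y\leftarrow\operatorname{trunc}_r\big((1-\gamma)\hat G+\gamma\hat GY\big)$;
3. set $\hat G\leftarrow\operatorname{trunc}_r\big(2Y-Y(I+\mathrm i\hat K/\mu')Y\big)$ and $\mu\leftarrow\mu'$.

We show that the bound $\|\hat G-G(\mu)\|\le\eta$ is preserved. Write $G=G(\mu)$ and $G'=G(\mu')$. The resolvent identity reads $G'=(1-\gamma)G+\gamma GG'$. Hence
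$$(1-\gamma)\hat G+\gamma\hat GY-G'=(\hat G-G)\big((1-\gamma)I+\gamma G'\big)+\gamma\hat G(Y-G').$$
By (5.1), one update in step 2 changes the error $e=\|Y-G'\|$ to at most
$$C(\eta+2\gamma e+\delta)\le2C\eta+e/2.$$
Initially $e\le1$. After step 2 we therefore have $e\le5C\eta$ and $\|Y\|\le2$.

Put $T=I+\mathrm iK/\mu'$ and $\hat T=I+\mathrm i\hat K/\mu'$. Then $\|T\|\le\kappa$, $\|\hat T-T\|\le\delta$, and
$$2Y-Y\hat TY-G'=-(Y-G')T(Y-G')-Y(\hat T-T)Y.$$
By (5.1), the error after step 3 is at most $C(25C^2\kappa\eta^2+5\delta)\le\eta$. At the end $\mu=\lambda$, and (5.2) yields $\hat P$.

By Lemma 5.1, step 2 costs $O(\beta NL^3r^2)$. The triple product in step 3 has rank $O(L^2r)$, so that step costs $O(NL^5r^2)$. Multiplying by $J$ gives the stated bound, which also covers the construction of $\hat K$. □

If $A=U\Sigma V^*$ is an SVD restricted to the nonzero singular values, the *polar factor* of $A$ is $UV^*$.

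COROLLARY 5.3. *Under the assumptions of this section, suppose that the nonzero singular values of $A$ lie in a given interval $[s_0,\alpha]$ with $s_0>0$. Let $0<\epsilon\le1/2$ and $\beta=\log(L\alpha/(s_0\epsilon))$. In $O(Np^2L^6\beta^6)$ operations, one can compute an $\mathcal H$ matrix of rank $O(p\beta)$ within $\epsilon/s_0$ of $A^+$, and an $\mathcal H$ matrix of rank $O(p\beta^3)$ within $\epsilon$ of the polar factor.*

*Proof.* For $A^+$, take $\lambda=s_0\sqrt{\epsilon/2}$ and compute $P^{(\lambda)}$ to accuracy $\epsilon\lambda/(2s_0)$. Divide its lower left block by $\lambda$ and use (3.14).

For the polar factor, we discretize its usual integral representation [14, Chapter 8]. Put $h=1/\log(1/\epsilon)$ and $\lambda_j=e^{jh}$, and consider

$$(5.3)\qquad \frac{2h}{\pi}\sum_{j\in\mathbb Z}\lambda_j(A_{\lambda_j}^+)^*=U g(\Sigma)V^*,\qquad g(s)=\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-\log s).$$

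Poisson summation gives $|g(s)-1|\le2\sum_{l\ge1}\operatorname{sech}(\pi^2l/h)\le\epsilon/10$.

Retain only the $J=O(\beta^2)$ terms with $\epsilon s_0/10\le\lambda_j\le10\alpha/\epsilon$. Since $\operatorname{sech}t\le2e^{-|t|}$, each omitted tail has norm at most
$$\frac{2h}{\pi(1-e^{-h})}\cdot\frac{\epsilon}{10}\le\frac{\epsilon}{5}.$$
Each retained term is a block of (3.10). Compute it to accuracy $\epsilon/(2J)$ by Theorem 5.2, with $10\alpha/\epsilon$ in place of $\alpha$. As $2h/\pi<1$, the total error is at most $\epsilon$. □

**6. An extremal example.** We now show that weighted polynomial least squares on three circles essentially attains (3.8).

THEOREM 6.1. *Let $p,k\ge1$ and $0<\tau<1$. Put $\rho=\sqrt\tau$, $E=\{|z|\le\rho\}$ and $F=\{|z|\ge1/\rho\}$. There is a Cauchy-like matrix of displacement rank at most $p$, with $6pk$ distinct row points, whose range projector satisfies*

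$$(6.1)\qquad \sigma_{2pk}(P|_{E\times F})\ge\frac{\tau^{k/2}}{1+5\sqrt\tau}\ge\frac{Z_k(E,F)^{1/2}}{1+5\sqrt\tau}.$$

*Proof.* First let $p=1$. Take as points the $2k$th roots of unity multiplied by $\rho$, $1$ and $\rho^{-1}$. Give the points on these circles the weights $w_i=\rho^{1/2}$, $1$ and $\rho^{k-1/2}$, respectively, and let
$$\mathcal R=\operatorname{span}\{[w_iz_i^j]_i:\ -k\le j\le2k-1\}.$$
Choose distinct $y_1,\dots,y_{3k}$ different from all $z_i$. By partial fractions, $\mathcal R$ is the range of the matrix with entries $w_iz_i^{-k}\prod_l(z_i-y_l)/(z_i-y_j)$, which has the form (1.1) with $p=1$.

Apply the unitary discrete Fourier transform on each circle. This preserves the singular values of $P|_{E\times F}$ and splits $\mathbb C^{6k}$ into copies of $\mathbb C^3$, indexed by the residues modulo $2k$. The vector with exponent $j$ becomes a multiple of
$$v_j=(\rho^{\,j+1/2},\ 1,\ \rho^{\,k-j-1/2})^T$$
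in the copy with residue $j$. Thus $P$ becomes a direct sum of $3\times3$ projectors $Q_j$, $-k\le j\le k-1$. The singular values of $P|_{E\times F}$ are the moduli of their $(1,3)$ entries.

For $0\le j\le k-1$, the residue contains only the exponent $j$, so $Q_j=v_jv_j^T/\|v_j\|^2$. Its $(1,3)$ entry is $\rho^k/\|v_j\|^2$, and $\|v_j\|^2\le1+2\rho$.

For $-k\le j\le-1$, the residue contains the exponents $j$ and $j+2k$. The vectors $v_j$ and $v_{j+2k}$ are independent, and both are orthogonal to
$$u_j=(\rho^{-j-1/2},\ -1-\rho^{2k},\ \rho^{\,k+j+1/2})^T.$$
Hence $Q_j=I-u_ju_j^T/\|u_j\|^2$. Its $(1,3)$ entry has modulus $\rho^k/\|u_j\|^2$, and
$$\|u_j\|^2\le2\rho+(1+\rho^2)^2\le1+5\rho.$$

All $2k$ singular values are therefore at least $\rho^k/(1+5\rho)$. For general $p$, take the direct sum of $p$ copies, rotated about the origin so that their points are distinct. The second inequality in (6.1) follows from (2.3). □

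Combining this example with Theorem 3.4 determines the worst-case rank.

COROLLARY 6.2. *Let $E,F$ be as in Theorem 6.1 and let $0<\epsilon<1/6$. Let $r_\epsilon$ be the largest number of singular values of $P|_{E\times F}$ exceeding $\epsilon$, over all finite point sets and all subspaces of defect at most $p$. Then*
$$2p\left\lfloor\frac{2\log(1/(6\epsilon))}{\log(1/\tau)}\right\rfloor\le r_\epsilon<2p\left\lceil\frac{2\log(1/\epsilon)}{\log(1/\tau)}\right\rceil.$$

REMARK 6.3. *The same example shows that the displacement rank of $P$ is not bounded in terms of $p$. Let $p=1$ and $\Lambda=\operatorname{diag}(\rho,1,\rho^{-1})$. The matrix $D_z$ maps the copy with residue $j$ to the copy with residue $j+1$ by $\Lambda$. For $0\le j\le k-2$, the corresponding block of $D_zP-PD_z$ is*
$$\Lambda Q_j-Q_{j+1}\Lambda=v_{j+1}\Big(\frac{v_j}{\|v_j\|^2}-\frac{v_{j+2}}{\|v_{j+1}\|^2}\Big)^T\ne0.$$
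*Consequently, $\operatorname{rank}(D_zP-PD_z)\ge k-1$.*

**7. Conclusion.** Orthogonal projection can destroy the displacement structure of a Cauchy-like matrix, but the farfield singular values still obey a Zolotarev bound. The bound holds for all planar point sets, weights and condition numbers, and it is sharp for circular separation. It gives $\mathcal H^2$ approximations of projectors, pseudoinverses and Schur complements with rank $O(p\log(L/\epsilon))$.

We do not know whether the term $\log L$ is necessary, or whether the exponents $1/3$ and $1/4$ in (3.13) are optimal. The construction in Section 5 has large logarithmic factors, and a practical algorithm with a rounding error analysis remains to be developed.

**REFERENCES**

[1] N. Angleitner, M. Faustmann, and J. M. Melenk, *$\mathcal H$-inverses for RBF interpolation*, Adv. Comput. Math., 49 (2023).

[2] J. E. Avron, R. Seiler, and B. Simon, *Charge deficiency, charge transport and comparison of dimensions*, Comm. Math. Phys., 159 (1994), pp. 399–422.

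[3] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.

[4] B. Beckermann, D. Kressner, and H. Wilber, *Compression properties for large Toeplitz-like matrices*, arXiv:2502.09823, 2025.

[5] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[6] C. A. Berger and B. I. Shaw, *Selfcommutators of multicyclic hyponormal operators are always trace class*, Bull. Amer. Math. Soc., 79 (1973), pp. 1193–1199.

[7] S. Börm, *Efficient Numerical Methods for Non-local Operators*, European Mathematical Society, Zürich, 2010.

[8] D. Cai, E. Chow, Y. Saad, and Y. Xi, *SMASH: Structured matrix approximation by separation and hierarchy*, arXiv:1705.05443, 2017.

[9] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

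[10] M. Faustmann, J. M. Melenk, and D. Praetorius, *Existence of $\mathcal H$-matrix approximants to the inverses of BEM matrices: the simple-layer operator*, Math. Comp., 85 (2016), pp. 119–152.

[11] L. Grasedyck and W. Hackbusch, *Construction and arithmetics of $\mathcal H$-matrices*, Computing, 70 (2003), pp. 295–334.

[12] W. Hackbusch, B. N. Khoromskij, and E. E. Tyrtyshnikov, *Approximate iterations for structured matrices*, Numer. Math., 109 (2008), pp. 365–383.

[13] G. Heinig and F. Hellinger, *Displacement structure of pseudoinverses*, Linear Algebra Appl., 197/198 (1994), pp. 623–649.

[14] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[15] S. Khichane and V. Neiger, *Matrices with displacement structure: a deterministic approach for linear systems and nullspace bases*, arXiv:2603.02425, 2026.

[16] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

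[17] V. Y. Pan, *Fast approximate computations with Cauchy matrices and polynomials*, Math. Comp., 86 (2017), pp. 2799–2826.

[18] O. G. Parfenov, *Estimates of the singular numbers of the Carleson imbedding operator*, Math. USSR-Sb., 59 (1988), pp. 497–514.

[19] H. Wilber, E. N. Epperly, and A. H. Barnett, *Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semiseparable least squares*, arXiv:2404.13223, 2024.

[20] Y. Xi, J. Xia, S. Cauley, and V. Balakrishnan, *Superfast and stable structured solvers for Toeplitz least squares via randomized sampling*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 44–72.
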